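\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\newcounter{Stmt}
\newtheorem{definition}[Stmt]{Definition}
\newtheorem{theorem}[Stmt]{Theorem}
\newtheorem{lemma}[Stmt]{Lemma}
\newtheorem{remark}[Stmt]{Remark}

\title{\LARGE \bf
Decoupled Integrators Can Lower the Order of Flat Outputs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The order of a flat output is the order of the highest time derivative of the input on which it depends. Some flat systems have no flat output of order zero, i.e., no (x,u)-flat output. We ask whether the order can be lowered by adding integrators which are not connected to the system in any way, and show that it can. One such integrator makes the counterexample of Gst\"ottner, Kolar and Sch\"oberl (x,u)-flat. Finitely many do the same for every system with a flat output that is rational in the time derivatives of the input. For a family of two-input systems with n states, the number of integrators needed for this grows linearly in n. The rationality assumption cannot be dropped: for every positive integer q, we construct a polynomial four-input system which is flat at generic points, but whose product with an arbitrary control system has no flat output of order less than q. Flat outputs are understood to be local, smooth and time-invariant.
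\end{abstract}

\section{INTRODUCTION}

Flat systems, which go back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}, are control systems whose trajectories can be parameterized by free functions without any integration. A system
\begin{align}\label{eq:sys}
	\Sigma:\quad\dot{x}=f(x,u)
\end{align}
with $n$ states and $m$ inputs is flat if $x$ and $u$ can locally be recovered from $m$ functions
\begin{align*}
	y=\varphi(x,u,\dot{u},\ldots,u^{(q)})
\end{align*}
and finitely many of their time derivatives. We call $q$ the order of the flat output $y$. Flat outputs of order zero are known as $(x,u)$-flat outputs, and much of the existing theory is devoted to them. Their existence has been characterized for control-affine systems with four states and two inputs \cite{Pomet97,AP07}. They lead to a linearization by prolongations for two inputs \cite{GKS20} and, under additional conditions, for three inputs \cite{HGS26}. For their role in tracking control and for a recent overview we refer to \cite{Hartl26}.

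Flat outputs of order zero do not always exist. Martin, Murray and Rouchon \cite{MMR03} suspected that the flat system
\begin{align}\label{eq:mmr}
	x_1^{(\alpha_1)}=u_1\,,\quad x_2^{(\alpha_2)}=u_2\,,\quad \dot{x}_3=u_1u_2
\end{align}
requires the order $\min(\alpha_1,\alpha_2)-1$. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS22} proved that the system
\begin{align}\label{eq:gks}
	\dot{x}_1=u_1\,,\quad\dot{x}_2=u_2\,,\quad\dot{x}_3=x_1+\tfrac{u_2^2}{2u_1}
\end{align}
is not $(x,u)$-flat, although with $w=u_2/u_1$ it has the flat output
\begin{align*}
	y_1&=w\\
	y_2&=(w^2x_1-2wx_2+2x_3)\dot{w}-2wx_1+2x_2\,.
\end{align*}

In this contribution, we ask whether such an obstruction persists when an unrelated system is placed next to the given one. Let us extend \eqref{eq:gks} by an integrator $\dot{z}=v$ with a new input $v$. The variables $z$ and $v$ carry no information about $x$, $u$ or $\dot{u}$, so one would expect them to be useless. However, consider
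\begin{align}\label{eq:gks_new}
	\begin{aligned}
		\bar{y}_1&=w\\
		\bar{y}_2&=2x_2-4wx_1-\tfrac{1}{3}w^3u_1+v\\
		\bar{y}_3&=2wx_3-w^2x_2+\tfrac{1}{3}w^3x_1-z\,.
	\end{aligned}
\end{align}
Differentiation gives
\begin{align*}
	\dot{\bar{y}}_3=(w^2x_1-2wx_2+2x_3)\dot{w}+2wx_1+\tfrac{1}{3}w^3u_1-v
\end{align*}
and hence $\bar{y}_2+\dot{\bar{y}}_3=y_2$. Thus, \eqref{eq:gks_new} determines $x$ and $u$, and then also $z$ and $v$. The extended system is $(x,u)$-flat.

\begin{remark}
	Prolonging the inputs lowers the order for a trivial reason, since it turns $\dot{u}$ into an input. No such renaming takes place here. The flat output \eqref{eq:gks_new} contains no time derivative of the original input.
\end{remark}

We prove three results about this effect.
\begin{itemize}
	\item Every system with a flat output which is rational in $\dot{u},\ddot{u},\ldots$, with smooth coefficients depending on $x$ and $u$, becomes $(x,u)$-flat after adding finitely many decoupled integrators (Theorem \ref{thm:main}). There is no restriction on $n$, $m$ or the order of the given flat output.
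	\item For a family of two-input systems with $\alpha+3$ states, the number of integrators needed to reach the order $s$ lies between $\tfrac{\alpha-2}{s+1}-1$ and $5\lceil\tfrac{\alpha}{s+1}\rceil$ (Theorem \ref{thm:cost}).
	\item For every $q\geq1$, there is a polynomial four-input system, flat at generic points, for which decoupled integrators allow the order $q$, but no decoupled system of any kind allows a lower order (Theorem \ref{thm:stable}).
\end{itemize}
The obstruction in \cite{GKS22} is removed by a single integrator, whereas the one in Theorem \ref{thm:stable} survives every decoupled extension and occurs at every order. To our knowledge, the behavior of the order under such extensions has not been studied before.

Trading complexity for additional variables is an old idea in algebra. Our construction is in the spirit of Higman's linearization trick \cite{Higman40} and of the reduction of degree for polynomial maps \cite{BCW82}. The lower bounds use the argument behind the ruled manifold criterion \cite{Sluis93,Rouchon94} and a known bound on the flat parameterization \cite{KSS16}. Both tools are proved below in the form in which we need them.

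\section{PRELIMINARIES}

Points and open sets refer to the coordinates $x,u,\dot{u},\ldots$ of \eqref{eq:sys}. Functions are smooth, depend on finitely many of these coordinates, and do not depend explicitly on time. A dot denotes the derivative along $f\partial_x+\sum_ju^{(j+1)}\partial_{u^{(j)}}$. A property holds at generic points if it holds on an open and dense set.

\begin{definition}
	An $m$-tuple $y$ of functions is a flat output of $\Sigma$ on an open set $W$ if, near every point of $W$, $x$ and $u$ are smooth functions of finitely many of $y,\dot{y},\ldots$. The order of a function, or of a tuple of functions, is the least $q\geq0$ such that it does not depend on $u^{(j)}$ for $j>q$.
\end{definition}

The product $\Sigma\times\Sigma'$ consists of the equations of both systems, written in disjoint sets of variables. The order of a function on a product refers to all its inputs. By $\I_k$ we denote the system $\dot{z}_i=v_i$, $i=1,\ldots,k$.

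\begin{definition}
	For a flat system $\Sigma$, let $q_k(\Sigma)$ be the least order of a flat output of $\Sigma\times\I_k$ on some nonempty open set. The stable order of $\Sigma$ is $q_\infty(\Sigma)=\min_kq_k(\Sigma)$.
\end{definition}

Since $z_{k+1}$ can be appended to a flat output of $\Sigma\times\I_k$, we have $q_0\geq q_1\geq\ldots\,$. For the system \eqref{eq:gks}, $q_0=1$ and $q_1=0$.

We use the standard fact that the differentials of a flat output $y$ and of its time derivatives are linearly independent, see e.g. \cite{KSS16,HGS26}. Consequently, every function $g$ can locally be written in exactly one way in terms of $y,\dot{y},\ldots$, and these can be treated as independent variables. The \emph{height} $h(g)$ with respect to $y$ is the largest $j$ such that $g$ depends on $y^{(j)}$, with $h(g)=-\infty$ for constant $g$. Each of our arguments involves finitely many functions. After shrinking the open set, we may and do assume that the row vector $\partial g/\partial y^{(h(g))}$ vanishes nowhere for each nonconstant function $g$ among them.

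If $h(g)\leq R$, then $\dot{g}$ is affine in $y^{(R+1)}$ with the coefficient $\partial g/\partial y^{(R)}$. In particular, $h(\dot{g})=h(g)+1$. The next lemma is a version of the ruled manifold criterion \cite{Sluis93,Rouchon94}.

\begin{lemma}\label{lem:ruled}
	Let $g_1,\ldots,g_l$ be nonconstant functions and $R=\max_ih(g_i)$. Suppose that some function $p$ satisfies $\dot{p}=\Phi(\dot{g}_1,\ldots,\dot{g}_l)$, where $\Phi$ is a polynomial whose coefficients have height at most $R$. For $\xi\in\mathbb{R}^m$, let $e_i=(\partial g_i/\partial y^{(R)})\,\xi$. Then
	\begin{align}\label{eq:line}
		\Phi(\dot{g}_1+\tau e_1,\ldots,\dot{g}_l+\tau e_l)
	\end{align}
	has degree at most one in $\tau$. In particular,
	\begin{itemize}
		\item[(a)] $\dot{p}=\dot{g}_1\dot{g}_2$ implies $h(g_1)\neq h(g_2)$,
		\item[(b)] $\dot{p}=\dot{g}_1^2\dot{g}_2$ implies $h(g_1)<h(g_2)$.
	\end{itemize}
\end{lemma}
\textit{Proof.} We have $h(\dot{p})\leq R+1$ and thus $h(p)\leq R$. Replace $y^{(R+1)}$ by $y^{(R+1)}+\tau\xi$ with small $\tau$. Then $\dot{p}$ becomes an affine function of $\tau$, and $\Phi(\dot{g}_1,\ldots,\dot{g}_l)$ becomes \eqref{eq:line}. This proves the first claim.

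In (a), the coefficient of $\tau^2$ is $e_1e_2$. If $h(g_1)=h(g_2)$, we could choose $\xi$ such that it is nonzero at a given point.

In (b), the coefficients of $\tau^3$ and $\tau^2$ are $e_1^2e_2$ and $e_1^2\dot{g}_2+2e_1e_2\dot{g}_1$. If $h(g_1)\geq h(g_2)$, we could choose $\xi$ such that $e_1\neq0$ on an open set. There we would get $e_2=0$ and $\dot{g}_2=0$, which is impossible for nonconstant $g_2$.\hfill$\square$

The following bound is known, see \cite{KSS16}.

\begin{lemma}\label{lem:bound}
	With respect to an $(x,u)$-flat output, every state has height at most $n-1$.
\end{lemma}
\textit{Proof.} Let $\X=\Span{\dd x}$, $\Y_j=\Span{\dd y,\ldots,\dd y^{(j)}}$, $\Y_{-1}=0$ and $\X_j=\X\cap\Y_j$. It suffices to work where the dimensions of these codistributions are locally constant.

Suppose that $\X_j=\X_{j-1}$ for some $j\geq0$, and let $\omega\in\X_{j+1}$. Repeated use of $a\,\dd y^{(i)}=\ddt(a\,\dd y^{(i-1)})-\dot{a}\,\dd y^{(i-1)}$ gives $\omega=\dot{\vartheta}+\omega_0$ with $\vartheta\in\Y_j$ and $\omega_0\in\Y_0$. Hence, $\dot{\vartheta}\in\Span{\dd x,\dd u}$. If $\dd u^{(i)}$, $i\geq0$, were the highest differential of the input occurring in $\vartheta$, then $\dd u^{(i+1)}$ would occur in $\dot{\vartheta}$. Therefore $\vartheta\in\X_j=\X_{j-1}$, so that $\dot{\vartheta}\in\Y_j$ and $\omega\in\X_j$.

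The sequence $0=\X_{-1}\subset\X_0\subset\ldots$ thus grows strictly until it becomes stationary. By flatness it reaches $\X$, and so $\X_{n-1}=\X$.\hfill$\square$

\section{LOWERING THE ORDER}

Throughout this section, $s\geq0$ is the order which we want to reach. The case $s=0$ corresponds to $(x,u)$-flatness.

\begin{theorem}\label{thm:main}
	Let $y=(P_1/Q,\ldots,P_m/Q)$ be a flat output of $\Sigma$ on $W$, where $P_1,\ldots,P_m$ and $Q$ are polynomials in $u^{(s+1)},u^{(s+2)},\ldots$ whose coefficients are smooth functions of $x,u,\ldots,u^{(s)}$, and $Q\neq0$ on $W$. Then, for some $k$, the system $\Sigma\times\I_k$ has a flat output of order at most $s$. It is valid at all points over $W$ with $z_1\neq0$, and at all points over $W$ if $Q=1$.
\end{theorem}

We add the integrators one at a time. Suppose that $k$ of them have been added, and let $\A$ be the algebra of functions of order at most $s$ on $\Sigma\times\I_k$. To \emph{store} a function $A\in\A$ means to add the integrator $\dot{z}_{k+1}=v_{k+1}$ and to define the function
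\begin{align}\label{eq:eta}
	\eta_{k+1}=A-z_{k+1}\,.
\end{align}
This does not couple the integrator to the system. It only selects a component of the future flat output.

Let $\K$ be the algebra of real polynomials in the functions $\eta_i$ defined so far and their time derivatives. We call a function \emph{split} if it belongs to $\A+\K$. Both algebras grow with every step, so a split function remains split. Real linear combinations of split functions are split. Each $\eta_i$ lies in both $\A$ and $\K$.

\begin{lemma}\label{lem:replace}
	Let $y$ be a flat output of $\Sigma$ on $W$. If after $k$ steps $y_j=A_j+K_j$ with $A_j\in\A$ and $K_j\in\K$ for all $j$, then $(A_1,\ldots,A_m,\eta_1,\ldots,\eta_k)$ is a flat output of $\Sigma\times\I_k$ at all points over $W$. Its order is at most $s$.
\end{lemma}
\textit{Proof.} All $m+k$ components belong to $\A$. They and their time derivatives determine $y_j=A_j+K_j$, and hence $x$ and $u$. The function stored in step $i$ involves only the variables of $\Sigma\times\I_{i-1}$. Thus, \eqref{eq:eta} successively determines $z_1,v_1,z_2,v_2,\ldots,z_k,v_k$.\hfill$\square$

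\begin{lemma}\label{lem:split}
	Let $F$ and $G$ be split.
	\begin{itemize}
		\item[(a)] After one more step, $\dot{F},\ldots,F^{(s+1)}$ are split.
		\item[(b)] After finitely many more steps, $FG$ is split.
	\end{itemize}
\end{lemma}
\textit{Proof.} Write $F=A+K$ with $A\in\A$ and $K\in\K$, and store $A$. If $\dot{z}=v$ denotes the new integrator, then \eqref{eq:eta} gives
\begin{align}\label{eq:stored}
	F=z+\tilde{K}\,,\quad\tilde{K}\in\K\,.
\end{align}
Thus $F^{(j)}=v^{(j-1)}+\tilde{K}^{(j)}$ for $j\geq1$, which proves (a).

For (b), let $\eta$ be one of the functions $\eta_i$. We show by induction on $l$ that, at any stage of the construction and for any split $F$, the product $F\eta^{(l)}$ becomes split after finitely many steps. By \eqref{eq:stored} and $\tilde{K}\eta^{(l)}\in\K$, it suffices to treat $z\eta^{(l)}$. For $l=0$, this function lies in $\A$. For $l\geq1$, we have
\begin{align*}
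	z\eta^{(l)}=\ddt\big(z\eta^{(l-1)}\big)-v\eta^{(l-1)}\,.
\end{align*}
Since $z,v\in\A$, the induction hypothesis applies to $z\eta^{(l-1)}$ and to $v\eta^{(l-1)}$. An application of (a) completes the induction.

Proceeding factor by factor and summing over monomials, we can therefore split the product of any split function with any element of $\K$. With $G=A'+K'$, where $A'\in\A$ and $K'\in\K$, claim (b) now follows from $FG=AA'+KK'+AK'+A'K$.\hfill$\square$

\textit{Proof of Theorem \ref{thm:main}.} First let $Q=1$. The components of $u^{(s)}$ and the coefficients of the polynomials $P_j$ lie in $\A$. The functions $y_j=P_j$ arise from them by finitely many differentiations, multiplications and additions. By Lemma \ref{lem:split}, they are all split after finitely many steps, and Lemma \ref{lem:replace} applies.

For general $Q$, consider on $\Sigma\times\I_1$ the $m+1$ functions
\begin{align*}
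	(z_1P_1,\ldots,z_1P_m,z_1Q)\,.
\end{align*}
Where $z_1\neq0$, their ratios determine $y$. The time derivatives of $y$ determine $Q$, and the last component then determines $z_1$. We have thus found a flat output of $\Sigma\times\I_1$ to which the first case applies.\hfill$\square$

\begin{remark}
	For $s=0$, the proofs remain valid if $\A$ is restricted to the functions of $x$, $z$ and $v$. Hence, if $\Sigma$ has a flat output which is rational in $\dot{x},\ddot{x},\ldots$ with coefficients smooth in $x$, then some $\Sigma\times\I_k$ has a flat output depending on $x,z,v$ only. If the integrators are replaced by double integrators, this flat output is a function of the state alone. This applies to \eqref{eq:gks}, where $u=(\dot{x}_1,\dot{x}_2)$.
\end{remark}

For bilinear expressions, the number of integrators is easy to count. Suppose that one component $y_i$ of the flat output already has order at most $s$. We may then include $y_i$ and its time derivatives among the generators of $\K$. Lemma \ref{lem:replace}, with $A_i=y_i$ and $K_i=0$, and Lemma \ref{lem:split}(a) hold for this enlarged algebra with the same proofs.

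\begin{lemma}\label{lem:bilinear}
	Let $c$ be a function of order zero in the enlarged algebra $\K$. Let $B$ be a real linear combination of products $c^{(i)}F^{(j)}$ with $i+j\leq N$, where $F$ ranges over functions for which $F,\dot{F},\ldots,F^{(N)}$ are split. Then $B$ is split after $\lfloor N/(s+1)\rfloor$ more steps.
\end{lemma}
\textit{Proof.} By the Leibniz rule,
\begin{align*}
	c^{(i)}F^{(j)}=\sum_{\nu=0}^i(-1)^{i-\nu}\tbinom{i}{\nu}\big(cF^{(i+j-\nu)}\big)^{(\nu)}\,.
\end{align*}
Write $\nu=l(s+1)+\mu$ with $0\leq\mu\leq s$. The function $(cF^{(i+j-\nu)})^{(\mu)}$ is a combination of products $c^{(\mu')}F^{(j')}$ with $\mu'\leq s$ and $j'\leq N$. These are split because $c^{(\mu')}\in\A\cap\K$. Hence, with $D=(\ddt)^{s+1}$ and $L=\lfloor N/(s+1)\rfloor$,
\begin{align*}
	B=H_0+D\big(H_1+D(H_2+\ldots+DH_L)\big)
\end{align*}
for some split functions $H_l$. Now apply Lemma \ref{lem:split}(a) $L$ times.\hfill$\square$

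For instance, the system \eqref{eq:mmr} has a flat output \cite{MMR03} with the components $x_2$ and $x_3+\sum_{i=1}^{\alpha_1}(-1)^ix_1^{(\alpha_1-i)}u_2^{(i-1)}$. Lemma \ref{lem:bilinear} applies with $c=u_2$, $F=x_1$ and $N=\alpha_1-1$. Since the roles of $x_1$ and $x_2$ can be exchanged, we obtain
\begin{align}\label{eq:mmr_bound}
	q_k\leq\left\lceil\frac{\min(\alpha_1,\alpha_2)}{k+1}\right\rceil-1
\end{align}
for \eqref{eq:mmr}. A single integrator thus already halves the order of the known flat output.

\section{EXAMPLES}

The following two families show the limits of Theorem \ref{thm:main}. Their flat outputs are verified in the appendix.

\subsection{The Number of Integrators}

For $\alpha\geq3$, let $\Gamma_\alpha$ be the two-input system
\begin{align}\label{eq:gamma}
	\begin{aligned}
		\dot{x}_1&=u_1\,,&\quad\dot{x}_2&=u_1^2\,r^{(\alpha)}\,,\\
		r^{(\alpha)}&=u_2\,,&\dot{x}_3&=u_1^2\,r^{(\alpha-1)}
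	\end{aligned}
\end{align}
with the $\alpha+3$ states $x_1,x_2,x_3,r,\dot{r},\ldots,r^{(\alpha-1)}$. With $c=u_1^2$ and
\begin{align*}
	J_1&=x_2-\textstyle\sum_{i=0}^{\alpha-1}(-1)^ic^{(i)}r^{(\alpha-1-i)}\\
	J_2&=x_3-\textstyle\sum_{i=0}^{\alpha-2}(-1)^ic^{(i)}r^{(\alpha-2-i)}\,,
\end{align*}
a flat output at generic points is given by
\begin{align}\label{eq:gamma_output}
	y_1=x_1\,,\quad y_2=c^{(\alpha-1)}J_1+c^{(\alpha)}J_2\,.
\end{align}

\begin{theorem}\label{thm:cost}
	Let $\alpha\geq3$ and $k,s\geq0$.
	\begin{itemize}
		\item[(a)] If $k\geq5\lceil\alpha/(s+1)\rceil$, then $\Gamma_\alpha\times\I_k$ has a flat output of order at most $s$ at generic points.
		\item[(b)] If $\Gamma_\alpha\times\I_k$ has a flat output of order at most $s$ on some nonempty open set, then
		\begin{align*}
			(k+1)(s+1)\geq\alpha-2\,.
		\end{align*}
	\end{itemize}
\end{theorem}
\textit{Proof.} (a) Let $L=\lceil\alpha/(s+1)\rceil$, and enlarge $\K$ by $y_1$ and its time derivatives, so that $c=\dot{y}_1^2\in\K$. By Lemma \ref{lem:bilinear} with $F=r$, the functions $J_1$ and $J_2$ are split after at most $2L$ steps. By Lemma \ref{lem:split}(a), another $2L$ steps split their first $\alpha$ time derivatives. By Lemma \ref{lem:bilinear} again, at most $L$ further steps split $y_2$. Lemma \ref{lem:replace} gives the claim.

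(b) All heights refer to the assumed flat output of $\Gamma_\alpha\times\I_k$. We restrict to $u_1\neq0$, so that $h(c)=h(u_1)$, and consider
\begin{align*}
	d=h(r^{(\alpha)})-h(u_1)\,.
\end{align*}
Lemma \ref{lem:ruled}(b), applied to $\dot{x}_3=\dot{x}_1^2\,r^{(\alpha-1)}$, gives $h(x_1)<h(r^{(\alpha-2)})$. Hence, $d\geq2$.

Assume that $d\leq2\alpha-2$, and write $d=2j+\varepsilon$ with $\varepsilon\in\{0,1\}$. Then $j\geq1$ and $j+\varepsilon\leq\alpha-1$. For either value of $\varepsilon$, the product $c\,r^{(\alpha-\varepsilon)}$ is the time derivative of a state of \eqref{eq:gamma}. After $j$ integrations by parts, we find a function $p$ with
\begin{align*}
	\dot{p}=c^{(j)}r^{(\alpha-\varepsilon-j)}=\dot{g}_1\dot{g}_2\,,
\end{align*}
where $g_1=c^{(j-1)}$ and $g_2=r^{(\alpha-\varepsilon-j-1)}$. Both $g_1$ and $g_2$ have the height $h(u_1)+j-1$, which contradicts Lemma \ref{lem:ruled}(a). Thus, $d\geq2\alpha-1$. Since $h(u_1)=h(x_1)+1\geq1$, it follows that $h(r^{(\alpha)})\geq2\alpha$.

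Now prolong each of the $k+2$ inputs $s$ times. The resulting system has $\alpha+3+k+(k+2)s$ states, one of which is $r^{(\alpha+s-1)}$, and the assumed flat output is an $(x,u)$-flat output of it. Lemma \ref{lem:bound} yields
\begin{align*}
	2\alpha+s-1\leq h(r^{(\alpha+s-1)})\leq\alpha+2+k+(k+2)s\,,
\end{align*}
which is the claimed inequality.\hfill$\square$

In particular, $\Gamma_\alpha$ has stable order zero, and the number of integrators needed for $(x,u)$-flatness lies between $\alpha-3$ and $5\alpha$. No fixed number of integrators is therefore enough in Theorem \ref{thm:main}, even for two inputs. As a by-product, the case $k=0$ gives $q_0(\Gamma_\alpha)\geq\alpha-3$, so arbitrarily high orders can be necessary, as conjectured in \cite{GKS22}.

\subsection{Systems of Arbitrary Stable Order}

For $q\geq1$, let $\Sigma_q$ be the four-input system
\begin{align}\label{eq:sigma}
	\begin{aligned}
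		&b^{(q+1)}=u_2\,,\quad r_1^{(q+1)}=u_3\,,\quad r_2^{(q+1)}=u_4\,,\\
		&\dot{x}_1=u_1\,,\quad\dot{x}_2=u_1^2\,\dot{b}\,,\\
		&\dot{x}_3=\dot{r}_1^2-\dot{r}_2^2+2(-1)^qu_1(\dot{r}_1\dot{r}_2)^{(q)}+u_2^3\,.
	\end{aligned}
\end{align}
Its $3q+6$ states are $x_1,x_2,x_3$ together with $b,r_1,r_2$ and their first $q$ time derivatives. Expanding $(\dot{r}_1\dot{r}_2)^{(q)}$ shows that the right-hand sides are polynomials in the state and the input. With
\begin{align*}
	\lambda=u_1^{(q)}\,,\quad p=x_3+2\sum_{i=0}^{q-1}(-1)^iu_1^{(q-1-i)}(\dot{r}_1\dot{r}_2)^{(i)}\,,
\end{align*}
the last equation of \eqref{eq:sigma} takes the form
\begin{align}\label{eq:quadratic}
	\dot{p}=\dot{r}_1^2+2\lambda\dot{r}_1\dot{r}_2-\dot{r}_2^2+\big(b^{(q+1)}\big)^3\,.
\end{align}
The equation for $x_2$ and the cubic term force every flat output to select a null direction of the quadratic form in \eqref{eq:quadratic}. These directions are irrational in $\lambda$, whereas a flat output of low order can only produce rational ones.

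\begin{theorem}\label{thm:stable}
	Let $q\geq1$. The system $\Sigma_q$ is flat at generic points and has stable order $q$. Moreover, for an arbitrary smooth control system $\Sigma'$, every flat output of $\Sigma_q\times\Sigma'$ on a nonempty open set depends on $u_1^{(j)}$ for some $j\geq q$.
\end{theorem}
\textit{Proof.} The flat output \eqref{eq:sigma_output} in the appendix is affine in $u_1^{(q+1)}$, with coefficients of order at most $q$. Theorem \ref{thm:main} thus gives $q_\infty(\Sigma_q)\leq q$, and only the last statement remains to be shown. Assume that $y$ is a flat output of $\Sigma_q\times\Sigma'$ which does not depend on $u_1^{(q)},u_1^{(q+1)},\ldots\,$. All heights refer to $y$.

\textit{\textbf{Step 1.}} Lemma \ref{lem:ruled}(b), applied to $\dot{x}_2=\dot{x}_1^2\,\dot{b}$, gives $h(x_1)<h(b)$, and hence
\begin{align*}
	h(\lambda)=h(x_1)+q+1\leq h(b^{(q)})\,.
\end{align*}
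Let $(g_1,g_2,g_3)=(r_1,r_2,b^{(q)})$ and $R=\max_ih(g_i)$. Since $h(\lambda)\leq R$, Lemma \ref{lem:ruled} applies to \eqref{eq:quadratic}. By the definition of $R$, we can choose $\xi$ such that $(e_1,e_2,e_3)\neq0$ on an open set. The coefficient of $\tau^3$ in \eqref{eq:line} is $e_3^3$, so $e_3=0$. The coefficient of $\tau^2$ then yields
\begin{align*}
	e_1^2+2\lambda e_1e_2-e_2^2=0\,.
\end{align*}
Here $e_2\neq0$, since otherwise also $e_1=0$. Therefore, on this open set,
\begin{align}\label{eq:square}
	\big(\tfrac{e_1}{e_2}+\lambda\big)^2=\lambda^2+1\,.
\end{align}

\textit{\textbf{Step 2.}} We return to the original coordinates, i.e., the states, the inputs and the time derivatives of the inputs of $\Sigma_q\times\Sigma'$. Neither $y$ nor the right-hand sides of the system depend on $u_1^{(q)},u_1^{(q+1)},\ldots\,$. By induction on $j$, every $y^{(j)}$ is thus locally a polynomial in these variables, with coefficients that are smooth functions of the remaining coordinates.

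Fix a point of the open set from Step 1, and consider a short segment through it on which only the coordinate $\lambda=u_1^{(q)}$ varies. Along this segment, all coefficients of the differentials $\dd y_l^{(j)}$ are real polynomials in $\lambda$, and those of $\dd r_1$ and $\dd r_2$ are constant. The identities
\begin{align*}
	\dd r_i=\sum_{j=0}^R\sum_l\frac{\partial r_i}{\partial y_l^{(j)}}\,\dd y_l^{(j)}\,,\quad i=1,2\,,
\end{align*}
are linear equations for the partial derivatives $\partial r_i/\partial y_l^{(j)}$. They have a unique solution because the differentials $\dd y_l^{(j)}$ are linearly independent. By Cramer's rule, this solution is rational in $\lambda$ near the chosen point. The same then holds for $e_1$ and $e_2$, as $\xi$ is constant.

By \eqref{eq:square}, $\lambda^2+1$ is the square of a rational function. This is impossible, since its complex zeros are simple.\hfill$\square$

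\section{CONCLUSIONS}

The least order of a flat output is not invariant under the addition of decoupled integrators. Input derivatives which enter a flat output rationally can always be removed in this way. Without rationality this fails, and every positive integer is the stable order of a polynomial system with four inputs. We have not decided whether a flat system with two or three inputs can have a positive stable order, nor whether the bound \eqref{eq:mmr_bound} is sharp.

\section*{APPENDIX}

\subsection{Flatness of \eqref{eq:gamma}}

The sums in $J_1$ and $J_2$ telescope under differentiation, which gives
\begin{align*}
	\dot{J}_1=(-1)^\alpha c^{(\alpha)}r\,,\quad\dot{J}_2=(-1)^{\alpha-1}c^{(\alpha-1)}r\,.
\end{align*}
For the functions \eqref{eq:gamma_output}, we therefore have
\begin{align*}
	y_2&=c^{(\alpha-1)}J_1+c^{(\alpha)}J_2\\
	\dot{y}_2&=c^{(\alpha)}J_1+c^{(\alpha+1)}J_2
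\end{align*}
with $c=\dot{y}_1^2$. Consider the open and dense set on which the polynomials $c^{(\alpha-1)}$ and $c^{(\alpha-1)}c^{(\alpha+1)}-(c^{(\alpha)})^2$ are nonzero. There, these two equations determine $J_1$ and $J_2$. Then $\dot{J}_2$ determines $r$, and the definitions of $J_1$ and $J_2$ determine $x_2$ and $x_3$. The remaining states and the inputs follow from $x_1=y_1$ and $r$ by differentiation.

\subsection{Flatness of \eqref{eq:sigma}}

Let $\theta=\lambda+\sqrt{\lambda^2+1}$ and $\sigma=\theta+\theta^{-1}$. We claim that
\begin{align}\label{eq:sigma_output}
	\begin{aligned}
		y_1&=x_1\\
		y_2&=x_2-u_1^2\,b\\
		y_3&=r_1+\theta r_2\\
		y_4&=p+\sigma\dot{y}_3r_2-\tfrac{1}{2}\sigma\dot{\theta}r_2^2
	\end{aligned}
\end{align}
is a flat output at generic points. The only input derivative of order greater than $q$ in \eqref{eq:sigma_output} is $\dot{\lambda}=u_1^{(q+1)}$. It enters affinely, through $\dot{\theta}$ and $\dot{y}_3$.

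The component $y_1$ determines $u_1$, $\lambda$, $\theta$ and $\sigma$. Where $u_1\dot{u}_1\neq0$, the relation $\dot{y}_2=-2u_1\dot{u}_1b$ determines $b$, and hence $x_2$ and $u_2$. Put
\begin{align*}
	M=\dot{r}_1+\theta\dot{r}_2=\dot{y}_3-\dot{\theta}r_2\,.
\end{align*}
Since $\theta-\theta^{-1}=2\lambda$, equation \eqref{eq:quadratic} reads $\dot{p}=M^2-\sigma M\dot{r}_2+u_2^3$. The terms containing $\dot{r}_2$ thus cancel in $\dot{y}_4$, and we obtain
\begin{align*}
	\dot{y}_4&=(\dot{y}_3-\dot{\theta}r_2)^2+u_2^3\\
	&\quad+r_2\,\ddt(\sigma\dot{y}_3)-\tfrac{1}{2}r_2^2\,\ddt(\sigma\dot{\theta})\,.
\end{align*}
The right-hand side is a polynomial in $r_2$ whose coefficients are determined by $y_1,y_2,y_3$ and their time derivatives. Its derivative with respect to $r_2$ is
\begin{align*}
	\Delta=-2\dot{\theta}M+\ddt(\sigma\dot{y}_3)-r_2\,\ddt(\sigma\dot{\theta})\,.
\end{align*}
This is a real analytic function of the original coordinates, and it equals $2(\ddot{r}_1+\ddot{r}_2)$ for $\lambda=\dot{\lambda}=\ddot{\lambda}=0$. Hence, $u_1\dot{u}_1\Delta\neq0$ on an open and dense set. There, the implicit function theorem locally determines $r_2$. Finally, $y_3$ determines $r_1$, and $y_4$ determines $p$ and thus $x_3$. The remaining states and inputs follow by differentiation.

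\end{document}
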